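# Convergence Rates of Regularized Risk-Averse Second-Best Toll Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk-averse second-best toll pricing (SBTP) model may have no optimal toll. Ban, Lu, Ferris and Liu restore existence by admitting all flows whose equilibrium gap is below $\epsilon$, and prove that the optimal value converges as $\epsilon\to0$. We study how far this convergence can be quantified when demand is fixed and the objective is total travel time. Suppose that travel times are polynomials of degree $d$, the feasible link flows have dimension $n$, and $k$ links are tolled. Write the worst-case error as $\epsilon^{1/\nu}$. For affine travel times, $\nu=2$. For $d\ge2$, $n\ge3$ and travel times that are monotone on nonnegative flows, we prove $d^n/5\le\nu\le nd^n+1$ with one toll, and $\nu\le(2d)^n$ with any number of tolls. Without monotonicity, the effects of the tolls multiply: $\nu=d^{\Theta(nk)}$ for $d\ge 2$ and $k\le n/4$. In the examples behind both exponential lower bounds, the error at every fixed toll is $O(\sqrt\epsilon)$. The slow convergence therefore does not come from a poor error bound exponent at the lower level.

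## 1 Introduction

Second-best toll pricing (SBTP) selects tolls on a prescribed set of links while drivers follow a user equilibrium (UE). When the UE is not unique, Ban, Lu, Ferris and Liu [1] propose to minimize the objective of the worst UE. They observe that the infimum of this risk-averse model need not be attained. Following work on weak Stackelberg games [2, 3], they enlarge the UE set to the flows with gap below $\epsilon$. Their Theorem 4 shows that the enlarged model has a solution. Their Theorem 5 shows that its value tends to the original infimum, for all continuous travel times. It does not tell a toll designer how small $\epsilon$ should be.

Convergence theorems are known for several other approximations of pessimistic bilevel programs [4, 5, 6], and error estimates for a penalty scheme are given in [7]. A natural source of rates for the model of [1] is the theory of error bounds. Polynomial systems and complementarity problems satisfy Hölder error bounds whose reciprocal exponents are singly exponential in the number of variables and constraints [8, 9]. Such a bound, applied at an optimal toll, gives a rate. However, the regularization was introduced for the case in which no optimal toll exists. The designer must then move the toll as $\epsilon$ decreases, and the constant in the error bound deteriorates along the way. We know of no earlier determination of the worst-case rate in this situation.

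In this paper we take total travel time as the objective and consider polynomial travel times of degree $d$. Let $n$ be the dimension of the feasible link flows and $k$ the number of tolled links, and write the worst-case error as $\epsilon^{1/\nu}$. For affine UEs we find $\nu=2$, whether or not the optimum is attained. For $d\ge2$, $n\ge 3$, and travel times that are monotone on nonnegative flows, we prove

$$\frac{d^n}{5}\ \le\ \nu\ \le\ d^n\max_{0\le i\le k}\binom ni+1 .$$

With one toll, the two sides differ by a factor of about $5n$. For $d\ge2$, $n\ge 2k+2$, and travel times that need not be monotone, we prove

$$d^{\,k(n-2k-1)}\ \le\ \nu\ \le\ d^{\,O(nk)} .$$

Thus $\nu$ can reach $d^{\Theta(n^2)}$. We show that this is impossible if the optimum is attained or the travel times are monotone. Both lower bounds use a single origin-destination (OD) pair and travel times with positive coefficients. In both, the UE at each fixed toll satisfies an error bound with exponent $1/2$.

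The proofs draw on several earlier ideas. Replacing a pessimistic problem by a perturbed optimistic one goes back to Molodtsov [4]; see also [3]. Our perturbation inflates the demand, and its analysis resembles the demand sensitivity arguments of [10]. We count critical points as in [11] and handle degeneracy by deformation as in [12]. Chains of relations $u_{i+1}=u_i^d$ are a standard source of large exponents [13, 14]. The affine case follows Robinson's treatment of polyhedral set-valued maps [15]. The bound $d^{O(nk)}$ is a direct application of quantifier elimination [16]; explicit exponents for parametric polynomial systems are also derived in [17]. Our main contributions are the nearly sharp upper bound for monotone UEs and the two lower bounds. The second of these lets different equilibria reuse one chain, so that each additional toll multiplies the exponent.

Section 2 sets up the model, and Section 3 treats affine UEs. Sections 4 and 5 give the bounds for monotone and for general polynomial UEs. Section 6 evaluates them on small networks, and Section 7 lists what remains open. Technical proofs are in the appendices.

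## 2 Regularized Risk-Averse SBTP

### 2.1 Model Formulation

Let $A$ be the set of links. With fixed demands, the feasible link flows form a polytope $K\subset\mathbb R^A_+$. The link travel times $t(x)$ are polynomials in the link flow vector $x$, and the total travel time is $T(x)=t(x)^Tx$. The toll vector $y$ lies in a compact box $K_y$ and is zero on untolled links. We measure tolls in units of time.

The gap of $x\in K$ under toll $y$ is

$$g(y,x)=\max_{x'\in K}\ (t(x)+y)^T(x-x'). \tag{1}$$

The UE set and its regularization are

$$S(y)=\{x\in K: g(y,x)=0\},\qquad S^\epsilon(y)=\{x\in K:g(y,x)<\epsilon\}.$$

The second set is (13) of [1], with its factor $x'-y$ read as $x'-x$. A variational inequality (VI) with a continuous map on $K$ has a solution [18, Corollary 2.2.5], so $S(y)$ is nonempty and compact. Define

$$\Phi(y)=\max_{x\in S(y)}T(x),\qquad \Phi^\epsilon(y)=\sup_{x\in S^\epsilon(y)}T(x),$$

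$$\varphi(0)=\inf_{y\in K_y}\Phi(y),\qquad \varphi(\epsilon)=\inf_{y\in K_y}\Phi^\epsilon(y).$$

The regularization error is $E(\epsilon)=\varphi(\epsilon)-\varphi(0)\ge0$. By [1, Theorem 5], it tends to zero as $\epsilon\to0^+$.

Throughout, $n,d,k\ge1$ are upper bounds on $\dim K$, the degree of $t$, and the number of tolled links. We call $t$ *monotone* if $(t(x)-t(x'))^T(x-x')\ge0$ for all $x,x'\in\mathbb R_+^A$. In estimates as $\epsilon\to0$, the implied constants may depend on the instance.

### 2.2 The Convergence Index

The *index* of an instance is

$$\nu=\inf\{N>0: E(\epsilon)=O(\epsilon^{1/N})\}.$$

A larger index means slower convergence. Our exponential lower bounds establish a stronger property. Call an instance *$N$-slow* if, for every $\epsilon\in(0,1]$ and every $y\in K_y$,

$$\Phi^\epsilon(y)\ge\varphi(0)+\tfrac12\qquad\text{or}\qquad\Phi(y)\ge\varphi(0)+\tfrac12\epsilon^{1/N}. \tag{2}$$

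This implies $E(\epsilon)\ge\frac12\epsilon^{1/N}$, and hence $\nu\ge N$.

For small $\epsilon$, an optimal toll $y_\epsilon$ of the regularized model must satisfy the second alternative in (2). On the other hand, $\Phi(y_\epsilon)-\varphi(0)\le E(\epsilon)$ always holds. The bounds of Sections 4 and 5 therefore also apply to the loss from implementing $y_\epsilon$ in the original model.

The following lemma converts algebraic degree into a rate.

**Lemma 1** *Let $\mathcal Q$ be a finite set of nonzero complex polynomials $Q(h,z)$ of degree at most $N$ in $z$. Let $\psi$ be defined on a subset of $(0,1]$ that accumulates at $0$, with $\psi(h)\to z_0$ as $h\to0$. If each point $(h,\psi(h))$ is a zero of some $Q\in\mathcal Q$, then $|\psi(h)-z_0|=O(h^{1/N})$.*

**Proof.** After dividing by powers of $h$, we may assume $Q(0,\cdot)\not\equiv0$ for all $Q\in\mathcal Q$. There is then $c>0$ with $|Q(0,z)|\ge c|z-z_0|^N$ for all $Q\in\mathcal Q$ and all $z$ near $z_0$. If $Q(h,\psi(h))=0$, then $|Q(0,\psi(h))|=|Q(0,\psi(h))-Q(h,\psi(h))|=O(h)$. □

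## 3 Affine UEs

We start with affine travel times, the setting of the algorithm in [1].

**Theorem 1** *If $t$ is affine, then $E(\epsilon)=O(\sqrt\epsilon)$. The exponent cannot be improved, even for monotone $t$ on two links.*

**Proof.** Write $t(x)=\alpha x+\beta$, and define $S(q)$ for all $q\in\mathbb R^A$. The graph of $S$ is a union of finitely many polyhedra $P_i$, one for each face of $K$. Let $D_i$ be the projection of $P_i$ onto the $q$ coordinates, and put $I(q)=\{i:q\in D_i\}$. By Hoffman's bound [19], the section $P_i(q)$ is Lipschitz in $q\in D_i$ in the Hausdorff distance.

Take a minimizing sequence $y^j\to y^0$ for $\Phi$ along which $I(y^j)=I$ is constant. The sets $D_i$ are closed, so $y^0\in D_i$ for $i\in I$. The Lipschitz property gives

$$\varphi(0)=\max\{T(x):x\in P_i(y^0),\ i\in I\}.$$

It also gives a constant $C$ such that

$$T(x)\le\varphi(0)+C\|q-y^0\|\quad\text{whenever } x\in S(q),\ I(q)\subset I. \tag{3}$$

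Choose an open ball $U$ around $y^0$ in which each $D_i$ is either empty or coincides with a cone with vertex $y^0$. Fix $y^j\in U$ and a closed ball of radius $\rho>0$ around it that lies in $U$ and misses every $D_i$ with $i\notin I$. For $\delta\in(0,1]$, put $y=y^0+\delta(y^j-y^0)\in K_y$. Scaling about $y^0$ shows that $I(q)\subset I$ whenever $\|q-y\|\le\delta\rho$.

For small $\epsilon$, take $\delta=(1+\|\alpha\|)\sqrt\epsilon/\rho$. Let $x\in S^\epsilon(y)$, and let $\tilde x$ be the projection of $x-t(x)-y$ onto $K$. The projection inequality gives

$$\|x-\tilde x\|^2\le(t(x)+y)^T(x-\tilde x)<\epsilon .$$

It also gives $\tilde x\in S(q)$ for $q=y+t(x)-t(\tilde x)+\tilde x-x$. Since $\|q-y\|\le\delta\rho$, (3) applies to $\tilde x$. Hence $T(x)\le\varphi(0)+O(\sqrt\epsilon)$.

For sharpness, take two parallel links with unit demand, $t_1=2x_1+1$, $t_2=2x_1+x_2$, and a toll $y\in[0,1]$ on link 2. Here $t$ is monotone, $T=1+x_1+x_1^2$ on $K$, and the UE is $x_1=y$. Thus $\varphi(0)=1$. For $\epsilon\le 1$, the flow $x_1=\max\{y,\sqrt\epsilon/2\}$ has gap at most $\epsilon/4$, so $E(\epsilon)\ge\sqrt\epsilon/2$. □

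## 4 Monotone Polynomial UEs

### 4.1 An Upper Bound from Demand Inflation

For $h\in(0,1]$, define

$$t_h(x)=\frac{t((1+h)x)}{1+h},\qquad T_h(x)=t((1+h)x)^Tx .$$

Let $S_h(y)$ be the solution set of the VI on $K$ with map $t_h+y$. Thus $\hat x\in S_h(y)$ means that $(1+h)\hat x$ is a UE when all demands and tolls are multiplied by $1+h$. One such equilibrium bounds the objective over the whole regularized set.

**Lemma 2** *Let $t$ be monotone and $\hat x\in S_h(y)$. Then, for every $x\in K$,*

$$T(x)\le T_h(\hat x)+\frac{1+h}{h}\,g(y,x). \tag{4}$$

**Proof.** Put $\mu=1+h$ and $\hat t=t(\mu\hat x)$. We have $(t(x)+y)^T(x-\hat x)\le g(y,x)$ and $(\hat t/\mu+y)^T(x-\hat x)\ge0$. Eliminating $y$ gives

$$\mu\,t(x)^T(x-\hat x)\le\hat t^{\,T}(x-\hat x)+\mu\,g(y,x).$$

Monotonicity gives $t(x)^T(x-\mu\hat x)\ge\hat t^{\,T}(x-\mu\hat x)$. Subtracting the second inequality from the first, we obtain $h\,T(x)\le h\,\hat t^{\,T}\hat x+\mu\,g(y,x)$. □

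We may therefore minimize over $y$ and $\hat x$ together, in place of solving a min-max problem. The resulting values have low algebraic degree. Define

$$N_0=d^n\max_{0\le i\le k}\binom ni .$$

**Lemma 3** *There is a finite set $\mathcal Q$ of nonzero complex polynomials $Q(h,z)$, of degree at most $N_0$ in $z$, with the following property. For almost every $h\in(0,1]$ there is a number $\psi(h)$ such that:*

*(a) $\psi(h)=T_h(\hat x)$ for some $\hat y\in K_y$ and $\hat x\in S_h(\hat y)$;*

*(b) $\psi(h)\le\max_{x\in S_h(y)}T_h(x)$ for every $y\in K_y$;*

*(c) $Q(h,\psi(h))=0$ for some $Q\in\mathcal Q$.*

**Proof.** See Appendix B. □

**Theorem 2** *If $t$ is monotone, then $E(\epsilon)=O(\epsilon^{1/(N_0+1)})$. In particular, $\nu\le nd^n+1$ for one toll, and $\nu\le(2d)^n$ for any number of tolls.*

**Proof.** Lemmas 2 and 3(a) give

$$\varphi(0)\le\psi(h),\qquad\varphi(\epsilon)\le\psi(h)+2\epsilon/h. \tag{5}$$

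Fix $y\in K_y$. As $h\to0$, every limit point of points of $S_h(y)$ lies in $S(y)$, and $T_h\to T$ uniformly on $K$. Lemma 3(b) therefore gives $\limsup_{h\to0}\psi(h)\le\Phi(y)$. Since $y$ is arbitrary, (5) implies $\psi(h)\to\varphi(0)$.

By Lemmas 1 and 3(c), $\psi(h)-\varphi(0)=O(h^{1/N_0})$. Choose $h$ in the domain of $\psi$ within a factor of two of $\epsilon^{N_0/(N_0+1)}$, and apply (5). □

### 4.2 A Family of Networks

Both lower bounds use the same network. One unit of demand passes through $n$ blocks in series, each consisting of an upper and a lower link in parallel. Their flows are $x_i$ and $\bar x_i$, and their travel times are $t_i$ and $\bar t_i$. Since $\bar x_i=1-x_i$ on $K$, we identify $K$ with $[0,1]^n$. A toll $y_i$, where allowed, is charged on the lower link.

Write $F_i=t_i-\bar t_i$ on $K$. Then

$$T(x)=\sum_i\bar t_i+x^TF(x),\qquad g(y,x)=\sum_i\ \max_{0\le\tau\le1}\ (F_i(x)-y_i)(x_i-\tau). \tag{6}$$

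Each term of the gap is nonnegative. We call block $i$ *balanced* if its term is zero. This means that $F_i-y_i$ is nonnegative if $x_i=0$, zero if $0<x_i<1$, and nonpositive if $x_i=1$.

For arbitrary nonnegative link flows, put $r=\frac1n\sum_i(x_i+\bar x_i)$, so that $r=1$ on $K$. The polynomial $(1+r)^d$ contains every monomial of degree at most $d$ with a positive coefficient. Adding $M(1+r)^d$ to all travel times, for large $M$, therefore makes all coefficients positive. It leaves $F$ unchanged and adds the constant $T_0=nM2^d$ to $T$.

### 4.3 A Lower Bound with One Toll

In the next construction, drivers in the last block are indifferent when there is no toll. Any positive toll breaks the tie, but only by a very high power of the toll. The price of charging it is a root of the toll.

Put $(p,q)=(1,2)$ if $d=2$, and $(p,q)=(\lfloor d/2\rfloor,\lceil d/2\rceil)$ if $d\ge3$. Then $q\ge2$ and

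$$N_1:=pq\,d^{\,n-2}\ge d^n/5 .$$

**Theorem 3** *For all $d\ge2$ and $n\ge3$, there is an instance on the network of Section 4.2, with one tolled link and monotone travel times of degree $d$ with positive coefficients, such that:*

*(a) the instance is $N_1$-slow, and $\varphi(0)$ is not attained;*

*(b) for each fixed $y\in K_y$, $\operatorname{dist}(x,S(y))=O(\sqrt{g(y,x)})$ on $K$, and hence $\Phi^\epsilon(y)-\Phi(y)=O(\sqrt\epsilon)$.*

**Proof.** *Construction.* Let $m=n-1$ and write $x=(u_1,\dots,u_m,w)$. The toll $y\in[0,\frac12]$ is charged in block 1. Define

$$L(u,w)=u_m^q\,\Lambda(u_1,w),\qquad
\Lambda=\begin{cases}w,&d=2,\\[2pt] \dfrac{w^{p+1}}{p+1}-u_1w,&d\ge3.\end{cases}$$

The polynomial $L$ has degree $d+1$ and is convex in $w$ on the nonnegative orthant. With the convention $u_0=0$, put

$$H_i=-u_{i-1}^d-\frac{\partial L}{\partial u_i}\quad(1\le i\le m),\qquad H_n=\frac{\partial L}{\partial w}.$$

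Let $\sigma=((1+r)/2)^{d-1}$ and $\tilde F=(\sigma u,0)+\gamma H$, where $\gamma>0$ is chosen below. Let $\ell_1=\ell_n=1$, and $\ell_i=0$ otherwise. The travel times are

$$t_i=\tilde F_i+\ell_i(1-\bar x_i)+M(1+r)^d,\qquad \bar t_i=\ell_ix_i+M(1+r)^d. \tag{7}$$

On $K$ we obtain

$$F=(u,0)+\gamma H,\qquad T=T_0+u_1+w+x^TF. \tag{8}$$

*Monotonicity.* Let $J$ be the Jacobian of (7) at a nonnegative flow. Let $v\in\mathbb R^{2n}$ be a direction, $v_u$ and $v_w$ its components along $u$ and $w$, and $\rho$ the derivative of $r$ along $v$.

The terms containing $\ell_i$ have a skew-symmetric Jacobian and do not contribute to $v^TJv$. The mixed $u,w$ derivatives of $H$ cancel in $v^TJv$, and the term $\gamma(\partial^2L/\partial w^2)v_w^2$ is nonnegative. The entries of $\partial(H_1,\dots,H_m)/\partial u$ have degree at most $d-1$, and every link flow is at most $nr$. This matrix thus has norm at most $c_1\sigma$ for some $c_1=c_1(n,d)$. Also, $|\sigma'(r)|\,\|u\|\le nd\,\sigma$. Hence

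$$v^TJv\ \ge\ \sigma\left[(1-\gamma c_1)\|v_u\|^2-nd\,|\rho|\,\|v_u\|+M\rho^2\right].$$

Take $\gamma=\min\{1/(4c_1),1/(2d)\}$, and take $M\ge(nd)^2$ large enough to make all coefficients positive. Then $v^TJv\ge\frac12\sigma\|v_u\|^2$. Thus $t$ is monotone, and on $K$

$$(F(x)-F(x'))^T(x-x')\ge\tfrac12\|u-u'\|^2. \tag{9}$$

*The first $m$ blocks.* Fix $y$ and $w\in[0,1]$. Some $u\in[0,1]^m$ balances the first $m$ blocks, because this is a VI on a cube. Consider any such $u$.

Since $|\Lambda|\le1$ on $K$, $q\ge2$ and $\gamma q\le\frac12$, we have

$$u_1\le F_1\le u_1+u_m,\qquad F_i=\theta_iu_i-\gamma u_{i-1}^d\quad(2\le i\le m).$$

Here $\theta_i=1$ for $i<m$, and $\theta_m=1-\gamma q\,u_m^{q-2}\Lambda\in[\frac12,\frac32]$.

For $2\le i\le m$, the value $F_i$ is positive if $u_i=1$ and nonpositive if $u_i=0$. Balance therefore forces $F_i=0$. It follows that $u_i\le u_{i-1}^d$, and that $u_i>0$ exactly when $u_{i-1}>0$.

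Likewise, $F_1-y$ is positive if $u_1=1$. If $u_1=0$, then $u=0$ and $F_1-y\le0$. Hence $F_1=y$. We conclude that

$$\frac y2\le u_1\le y,\qquad u_m\le y^{d^{n-2}},\qquad u_m>0\iff y>0, \tag{10}$$

and, by (8),

$$T=T_0+(1+y)u_1+w(1+F_n). \tag{11}$$

*The last block.* We have $F_n=\gamma u_m^2$ if $d=2$, and $F_n=\gamma u_m^q(w^p-u_1)$ if $d\ge3$.

For $y=0$, the UEs are the flows $(0,w)$ with $w\in[0,1]$. Thus $\Phi(0)=T_0+1$.

For $y>0$, the last block is balanced exactly when $w=0$ if $d=2$, and $w=u_1^{1/p}$ if $d\ge3$. In both cases $wF_n=0$. Equations (10) and (11) give

$$\tfrac12\,y^{1/p}\ \le\ \Phi(y)-T_0\ \le\ 3y^{1/p}\qquad(y>0). \tag{12}$$

Therefore $\varphi(0)=T_0$, and this value is not attained.

Now let $\epsilon\in(0,1]$ and $y_*=\epsilon^{1/(qd^{n-2})}$. If $y>y_*$, then (12) gives $\Phi(y)\ge T_0+\frac12\epsilon^{1/N_1}$. If $y\le y_*$, set $w=1$ and balance the first $m$ blocks. By (10),

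$$0\le F_n\le\gamma u_m^q\le\gamma\epsilon<\epsilon .$$

This flow has gap $F_n$, and (11) gives $T\ge T_0+1$. Hence (2) holds, which proves (a). Part (b) is verified in Appendix C. □

## 5 General Polynomial UEs

The convergence theorem of [1] does not require monotonicity. We now determine what its rate becomes in that generality.

### 5.1 An Upper Bound

**Theorem 4** *There is an absolute constant $c$ such that, for $d\ge2$, every instance satisfies $\nu\le d^{\,cn\min\{k,n\}}$. If $\varphi(0)$ is attained, then $\nu\le d^{\,cn}$.*

**Proof.** The gap depends on $y$ only through its projection onto the linear space parallel to $K$. We may thus describe $y$ by $\min\{k,n\}$ coordinates and $x$ by $n$ coordinates. The condition $g(y,x)<\epsilon$ is a finite system of polynomial inequalities of degree at most $d+1$, one for each vertex of $K$. Consider

$$\Omega=\{(\epsilon,z):\ \exists y\in K_y\ \ \forall x\in K\ \ [\,g(y,x)<\epsilon\Rightarrow T(x)\le z\,]\}.$$

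By Theorem A.3, membership in $\Omega$ is determined by the signs of finitely many nonzero polynomials of degree at most $d^{\,cn\min\{k,n\}}$.

For $\epsilon>0$, the point $(\epsilon,z)$ lies in $\Omega$ if $z>\varphi(\epsilon)$, and lies outside $\Omega$ if $z<\varphi(\epsilon)$. One of these polynomials must therefore vanish at $(\epsilon,\varphi(\epsilon))$. Lemma 1 gives the first claim.

If $y^*$ attains $\varphi(0)$, then $E(\epsilon)\le\Phi^\epsilon(y^*)-\Phi(y^*)$. The same argument with $y$ fixed at $y^*$ gives the second claim. □

### 5.2 A Lower Bound with Several Tolls

The product $nk$ in Theorem 4 is necessary. The next network contains one chain, which raises its input to a large power $D$. Different equilibria feed different tolls into this chain. To exclude all bad equilibria, the designer must arrange $y_{i+1}<y_i^D$ for every $i<k$. To exclude bad approximate equilibria, the designer also needs $y_k^D\ge\epsilon$.

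**Theorem 5** *Let $d\ge2$, $k\ge1$, $n\ge2k+2$, and $N_2=d^{\,k(n-2k-1)}$. There is an instance on the network of Section 4.2, with $k$ tolled links and travel times of degree $d$ with positive coefficients, such that:*

*(a) the instance is $N_2$-slow, and $\varphi(0)$ is not attained;*

*(b) for each fixed $y\in K_y$, $\operatorname{dist}(x,S(y))=O(\sqrt{g(y,x)})$ on $K$, and hence $\Phi^\epsilon(y)-\Phi(y)=O(\sqrt\epsilon)$.*

**Proof.** Let $m=n-2k-1$ and $D=d^m$, so that $N_2=D^k$. Write

$$x=(v_1,\dots,v_k,\ b_1,\dots,b_k,\ u_1,\dots,u_m,\ w).$$

The toll $y_i\in[0,1/(2k)]$ is charged in block $v_i$. Define

$$F_{v_i}=v_i,\qquad F_{b_i}=b_i(1-b_i),\qquad F_{u_1}=u_1-\sum_{i=1}^kb_iv_i,$$

$$F_{u_j}=u_j-u_{j-1}^d\quad(2\le j\le m),\qquad F_w=u_m^d-\sum_{i=1}^{k-1}b_iv_{i+1}.$$

Give every lower link the travel time

$$\frac1n\Big(v_1+w\sum_ib_i\Big)+M(1+r)^d .$$

Give each upper link this time plus the corresponding component of $F$. All coefficients are positive for large $M$.

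The first $n-1$ blocks are balanced exactly when

$$v=y,\qquad b\in\{0,1\}^k,\qquad u_j=(b^Ty)^{d^{j-1}}\quad(1\le j\le m). \tag{13}$$

Put $y_{k+1}=0$. At a flow satisfying (13),

$$F_w=\Delta(b):=(b^Ty)^D-\sum_{i=1}^kb_iy_{i+1},$$

and (6) gives

$$T=T_0+y_1+\|y\|^2+w\Big(\Delta(b)+\sum_ib_i\Big). \tag{14}$$

We first compute $\varphi(0)$. The UEs with $b=0$ have $T=T_0+y_1+\|y\|^2$. Hence $\Phi(y)>T_0$ for $y\ne0$. For $y=0$, the UE with $b=e_1$ and $w=1$ has $T=T_0+1$, where $e_i$ denotes the $i$th unit vector.

Now take a small $y_1>0$ and set $y_{i+1}=y_i^D/2$ for $i<k$. For $b\ne0$,

$$\Delta(b)\ge\sum_ib_i(y_i^D-y_{i+1})>0,$$

which forces $w=0$ at a UE. Thus $\Phi(y)=T_0+y_1+\|y\|^2$. Letting $y_1\to0$ shows that $\varphi(0)=T_0$, and this value is not attained.

Let $\epsilon\in(0,1]$ and $y\in K_y$. One of three cases occurs.

1. Suppose $y_{i+1}\ge y_i^D$ for some $i<k$. Then $-\frac12\le\Delta(e_i)\le0$. The flow (13) with $b=e_i$ and $w=1$ is a UE, and (14) gives $T\ge T_0+\frac12$.

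2. Suppose $y_k^D<\epsilon$. The flow (13) with $b=e_k$ and $w=1$ has gap $y_k^D<\epsilon$, and $T\ge T_0+1$.

3. Otherwise, $\epsilon\le y_k^D\le y_1^{D^k}$. Hence $\Phi(y)\ge T_0+y_1\ge T_0+\epsilon^{1/N_2}$.

In each case (2) holds, which proves (a). Part (b) is verified in Appendix C. □

For $k\le n/4$ we have $k(n-2k-1)\ge nk/4$. Theorems 4 and 5 then show that the largest possible index is $d^{\Theta(nk)}$. For $n=4k+1$, the example has index at least $d^{(n-1)^2/8}$.

## 6 An Illustrative Example

Take $d=4$ and $n=5$ in Theorem 3. The network has ten links and one toll, and $N_1=256$. Without a toll, the UEs have total travel times ranging from $T_0$ to $T_0+1$. Exact risk-averse pricing can remove all but an arbitrarily small part of this one unit of risk.

With $\epsilon=10^{-16}$, however, the regularized value is still at least

$$T_0+\tfrac12\cdot10^{-1/16}>T_0+0.43 .$$

Reducing the error to $0.05$ requires $\epsilon\le10^{-256}$. These are absolute errors; the construction does not try to keep $T_0$ small.

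For the role of monotonicity, take $d=4$, $n=13$ and $k=3$. Every monotone instance has index at most $\binom{13}{3}4^{13}+1<2\cdot10^{10}$. The 26-link instance of Theorem 5 has index at least $4^{18}>6\cdot10^{10}$.

## 7 Conclusion

We quantified the convergence theorem of [1] for polynomial travel times and the total travel time objective. The worst-case index is $2$ for affine UEs. For monotone UEs with one toll, $d\ge2$ and $n\ge3$, it lies between $d^n/5$ and $nd^n+1$. For general UEs with $d\ge2$ and $k\le n/4$ tolls, it is $d^{\Theta(nk)}$. The lower bounds persist when every individual UE problem has a square-root error bound. The following questions are not settled here.

(a) For monotone UEs with one toll, a factor of order $n$ separates our bounds. With several tolls, we do not know whether the binomial factor in $N_0$ is needed.

(b) Theorems 4 and 5 determine $\log\nu$ only up to a constant factor.

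(c) Our examples use link interactions, so they give no lower bound for separable travel times.

(d) Lemma 2 is specific to total travel time. We have not extended Theorem 2 to the weighted travel times also considered in [1].

## Appendices

### A Results from Algebraic Geometry

**Theorem A.1** (Bézout's theorem for two groups of variables [20].) Consider $m+j$ polynomial equations in $(\xi,\lambda)\in\mathbb C^m\times\mathbb C^j$. Suppose that the $i$th has degree at most $\alpha_i$ in $\xi$ and at most $\beta_i$ in $\lambda$. The number of isolated solutions is at most the coefficient of $X^mY^j$ in $\prod_i(\alpha_iX+\beta_iY)$.

**Theorem A.2** ([21, Proposition 7.16].) Let $f_1,\dots,f_s$ be algebraically independent rational functions of $s$ complex variables. The field of all rational functions in these variables is a finite extension of $\mathbb C(f_1,\dots,f_s)$. Its degree equals the number of points in a general fiber of the map $(f_1,\dots,f_s)$.

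**Theorem A.3** (Quantifier elimination [16].) Let $\Omega\subset\mathbb R^2$ be defined by a formula with two blocks of quantifiers, on $n_1\ge1$ and $n_2\ge1$ real variables, whose polynomials have degree at most $e\ge2$. Then $\Omega$ has a quantifier-free description by finitely many polynomials of degree at most $e^{c_0n_1n_2}$, where $c_0$ is an absolute constant.

### B Proof of Lemma 3

We solve a generically perturbed risk-prone problem, bound the degree of its critical values, and then remove the perturbation.

*Step 1. Types.* A type $\tau=(G,Y,C)$ consists of a face $G$ of $K$, a face $Y$ of $K_y$, and a face $C$ of the normal cone of $K$ along the relative interior of $G$. There are finitely many types.

Put $m=\dim G$, and write $\operatorname{aff}G=\{x^0+V\xi:\xi\in\mathbb R^m\}$ with $V$ injective. Write

$$W:=\operatorname{span}C+\operatorname{aff}Y=\{v\in\mathbb R^A:Bv=\beta\},$$

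where $B$ has full row rank $j$. Since $\dim C\le|A|-m$ and $\dim Y\le k$, we have $j\ge m-k$. Define

$$P(h,\xi)=B\,t_h(x^0+V\xi)+\beta,\qquad f(h,\xi)=T_h(x^0+V\xi),$$

$$\Gamma(h,\xi,\lambda)=-\big(P,\ \nabla_\xi f+(D_\xi P)^T\lambda\big),\qquad\lambda\in\mathbb C^j .$$

These functions are polynomial in $(\xi,\lambda)$ and rational in $h$, with no pole other than $h=-1$.

*Step 2. A polynomial relation.* For each type with $j\le m$, we claim that there is a nonzero polynomial $R_\tau(h,s,z)$, with $s\in\mathbb C^{j+m}$ and of degree at most $N_0$ in $z$, such that

$$R_\tau\big(h,\Gamma(h,\xi,\lambda),f(h,\xi)\big)\equiv0. \tag{15}$$

If $h$ and the components of $\Gamma$ are algebraically dependent, take a relation among them.

Otherwise, a general fiber of $(h,\Gamma)$ is finite. With $h$ fixed, it is defined by $j$ equations of degrees at most $(d,0)$ in $(\xi,\lambda)$, and $m$ equations of degrees at most $(d,1)$. By Theorem A.1, its size is at most

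$$\binom mj d^m\le\binom n{m-j}d^n\le N_0,$$

because $0\le m-j\le k$. By Theorem A.2, $f$ has degree at most $N_0$ over $\mathbb C(h,\Gamma)$. Clearing denominators in its minimal polynomial gives $R_\tau$.

*Step 3. Choice of the perturbation.* Choose $a,b\in\mathbb R^A$ with the following properties.

(i) For every type with $j\le m$, the polynomial $R_\tau(h,s_\tau,z)$ in $(h,z)$ is nonzero, where $s_\tau=(Ba,V^Tb)$.

(ii) For almost every $h\in(0,1]$, the vector $-Ba/i$ is a regular value of $P(h,\cdot):\mathbb R^m\to\mathbb R^j$ for every type and every integer $i\ge1$.

Property (i) holds for almost every $(a,b)$, since $(a,b)\mapsto s_\tau$ is onto $\mathbb R^{j+m}$. For (ii), fix a type and $i$. The pairs $(h,a)$ for which regularity fails form a semialgebraic set. Its section at each $h$ has measure zero, by Sard's theorem and the surjectivity of $B$. Taking a countable union and applying Fubini's theorem shows that (ii) holds for almost every $a$.

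By (i), $R_\tau(h,\eta s_\tau,z)$ is a nonzero polynomial in $(h,\eta,z)$. Let $Q_\tau(h,z)$ be the coefficient of the lowest power of $\eta$ that occurs in it. These polynomials form $\mathcal Q$.

*Step 4. The perturbed problems.* Fix $h$ as in (ii). For each $i\ge1$, let $(y^i,x^i)$ minimize $T_h(x)+b^Tx/i$ over all pairs $(y,x)$ such that $y\in K_y$ and $x$ solves the VI on $K$ with map $t_h+a/i+y$. This set of pairs is nonempty and compact.

The vector $c^i=-(t_h(x^i)+a/i+y^i)$ is normal to $K$ at $x^i$. Let $\tau=(G,Y,C)$ be the type whose faces contain $x^i$, $y^i$ and $c^i$ in their relative interiors. We claim that $x^i$ is a local minimizer of the same objective on

$$\{x\in\operatorname{aff}G:\ -(t_h(x)+a/i)\in W\}. \tag{16}$$

Let $x$ in (16) be close to $x^i$. Then $t_h(x^i)-t_h(x)$ is a small vector parallel to $W$. It can be written as $c'+y'$, where $c'\in\operatorname{span}C$, $y'$ is parallel to $Y$, and both are small. Hence $c^i+c'\in C$, $y^i+y'\in Y$, and $x$ lies in the relative interior of $G$. Moreover,

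$$-(t_h(x)+a/i+y^i+y')=c^i+c'.$$

So $(y^i+y',x)$ is feasible, which proves the claim.

In coordinates, (16) reads $P(h,\xi)=-Ba/i$. By (ii), $D_\xi P$ has rank $j$ at the point $\xi^i$ that represents $x^i$. Thus $j\le m$, and a Lagrange multiplier $\lambda^i$ exists. The constraint and the stationarity condition together say that $\Gamma(h,\xi^i,\lambda^i)=s_\tau/i$. By (15),

$$R_\tau\big(h,\ s_\tau/i,\ T_h(x^i)\big)=0. \tag{17}$$

*Step 5. The limit.* Pass to a subsequence on which $\tau$ is constant and $(y^i,x^i)\to(\hat y,\hat x)$. Then $\hat x\in S_h(\hat y)$. Setting $\psi(h)=T_h(\hat x)$ gives (a).

Divide (17) by the lowest power of $\eta=1/i$ identified in Step 3, and take the limit. This gives $Q_\tau(h,\psi(h))=0$, which is (c).

Finally, let $y\in K_y$, and let $\tilde x^i$ solve the VI with map $t_h+a/i+y$. Minimality gives

$$T_h(x^i)+b^Tx^i/i\le T_h(\tilde x^i)+b^T\tilde x^i/i .$$

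Every limit point of $\tilde x^i$ lies in $S_h(y)$, so (b) follows. □

### C Error Bounds at a Fixed Toll

Fix $y$, let $x\in K$, and write $g=g(y,x)$. Since $K$ is bounded, it suffices to consider small $g$. Constants below may depend on $y$.

We use the following consequence of (6). Suppose that, for some $x_i^*\in[0,1]$ and some $c>0$,

$$F_i(x)-y_i=\chi(x_i)+O(\sqrt g),\qquad \chi(x_i)(x_i-x_i^*)\ge c(x_i-x_i^*)^2. \tag{18}$$

Taking $\tau=x_i^*$ in (6) gives $c|x_i-x_i^*|^2\le g+O(\sqrt g)\,|x_i-x_i^*|$. Hence $|x_i-x_i^*|=O(\sqrt g)$.

**Proof of Theorem 3(b).** Let $x^*=(u^*,w^*)\in S(y)$. By (1), the UE condition at $x^*$, and (9),

$$g\ge(F(x)-F(x^*))^T(x-x^*)\ge\tfrac12\|u-u^*\|^2 .$$

If $y=0$, then $u^*=0$ and $(0,w)\in S(0)$, which proves the bound.

If $y>0$, then $u_1^*,u_m^*>0$, and $F_n(x)=\chi(w)+O(\sqrt g)$ with $\chi(w)=F_n(u^*,w)$. For $d=2$, $\chi$ is a positive constant and $w^*=0$. For $d\ge3$, $\chi$ is a positive multiple of $w^p-(w^*)^p$, and $w^*>0$. In both cases (18) holds, so $|w-w^*|=O(\sqrt g)$. The bound on $\Phi^\epsilon(y)$ follows because $T$ is Lipschitz on $K$. □

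**Proof of Theorem 5(b).** Applying (18) to the tolled blocks gives $\|v-y\|=O(\sqrt g)$. The gap term of block $b_i$ is $b_i^2(1-b_i)$, so $\|b-b^*\|=O(\sqrt g)$ for some $b^*\in\{0,1\}^k$.

Let $u^*$ be given by (13) for $b^*$. Applying (18) to $u_1,\dots,u_m$ in turn, with $\chi(u_j)=u_j-u_j^*$, gives $\|u-u^*\|=O(\sqrt g)$. Hence $F_w(x)=\Delta(b^*)+O(\sqrt g)$.

If $\Delta(b^*)=0$, then $(y,b^*,u^*,w)$ is a UE. Otherwise, for small $g$, the value $F_w(x)$ has the sign of $\Delta(b^*)$ and is bounded away from zero. By (6), $w$ is then within $O(g)$ of the endpoint of $[0,1]$ that balances the last block. There are finitely many choices of $b^*$, so the constants can be chosen uniformly. □
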